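\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bbm,enumitem,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\EE}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\Loss}{\operatorname{Loss}}
\newcommand{\mom}{\operatorname{mom}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\at}[1]{\langle #1\rangle}
\begin{document}

\title{Learning Procrastination Thresholds under Net Energy Metering: Nearly Tight Sample Bounds for Independent Renewables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the joint scheduling of electric vehicle charging and flexible consumption under net energy metering, with renewable generation that is independent across intervals. Jeon, Tong, and Zhao proved that a procrastination threshold policy is optimal when the renewable distributions are known. We remove that hypothesis and determine the cost of doing so, up to logarithmic factors. Suppose that the vehicle needs $k$ intervals of full-rate charging within a horizon of $T$ intervals, and that the thresholds are computed from $n$ recorded sessions. Once $n$ exceeds a polylogarithmic level, the policy loses, with high probability, only $\widetilde O(\sqrt k/n+1/\sqrt n)$ in expected surplus over the whole session. The unit is the price spread on one interval of charging. No smoothness or stationarity of the distributions is needed. We show that no learning rule improves this rate in the worst case, even under a two-period time-of-use tariff, and that the rate fails for Markov renewables.
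\end{abstract}

\section{Introduction}
We consider a household that must charge an electric vehicle (EV) by a deadline, operates flexible loads, and owns a behind-the-meter distributed energy resource (DER). Under net energy metering (NEM), imports cost more than exports earn. The household therefore gains by holding back charging demand for DER generation that may arrive later.

Jeon, Tong, and Zhao \cite[Theorem 1]{JTZ22} solved this problem for a time-of-use (TOU) tariff and independent DER generation. Their optimal policy has a net-consuming, a net-zero, and a net-producing zone, set by \emph{procrastination thresholds}. Computing the policy requires the DER distribution of every interval, which they list as a limitation.

A household has meter records instead. From $n$ past sessions it must estimate $T$ different distributions, and it then makes $T$ decisions that all depend on the errors. One might expect a loss of order $1/\sqrt n$ on each of the $k$ units of energy delivered. We show that the loss is far smaller. When $n$ is at least $k$ and above a polylogarithmic level, the loss of the entire session is $\widetilde O(1/\sqrt n)$, as for a single decision.

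\subsection{Related works}
The three-zone structure for flexible consumption is due to Alahmed and Tong \cite{AT}. The procrastination policy of \cite{JTZ22} was later studied with storage \cite{JTZ23} and in energy communities \cite{JTZ26}. Its extension to time-varying tariffs and Markov renewables is in \cite{JTZ25}. That paper also proposes a reinforcement learning method for unknown distributions and evaluates it numerically. These works contain, to our knowledge, no finite-sample guarantee.

Dynamic programming (DP) with empirical distributions has been analyzed for inventory control since \cite{LRS,CSL}; see \cite{XMX,QSZ,HFZZ} for recent results. The bounds in \cite{XMX,HFZZ} are of order $1/\sqrt n$ \emph{per period}, up to logarithms, and hence of order $T/\sqrt n$ in total. In the present problem the total cost ranges over an interval of length of order $k$. A bound proportional to that range would be $k/\sqrt n$ at best. Work on resource allocation from a single sample, such as \cite{FJW}, compares with a fluid or clairvoyant benchmark, which even the optimal causal policy does not reach.

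The closest result is that of Jin, Kesselheim, Ma, and Singla \cite{JKMS}, who improved on \cite{GHTZ}. For selecting \emph{one} of $T$ independent values in $[0,1]$, they show that the empirical DP loses $O(1/\sqrt n)$, whatever $T$ is. This is the case $k=1$ with linear stage costs, where the value function in each period is a single number. Our result covers every $k$, continuous actions, and convex stage costs, at the price of logarithmic factors.

Several ingredients are borrowed. The martingale of empirical Bellman errors is central in \cite{JKMS}. Our threshold recursion is the standard formula for an infimal convolution, and its unit-demand version goes back to \cite{DLR}. Comparing with a problem in which the sampling noise is doubled resembles the offset method of learning theory \cite{LRS15}. The main proof also draws on Skorokhod embedding and on the Fourier stability analysis of difference schemes with artificial viscosity. The lower bound applies the two-point method \cite{Tsy} to a newsvendor problem.

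\subsection{Summary of results and contributions}
Losses below are in units of the price spread on one interval of charging.
\begin{itemize}
\item For independent DER generation and $n$ above a polylogarithmic level, the procrastination policy built from empirical distributions loses $\widetilde O(\sqrt k/n+1/\sqrt n)$ against the optimal policy that knows the distributions (Theorem~\ref{thm:upper}). This holds for time-varying NEM tariffs and concave utilities, under a high noncompletion penalty. The horizon enters only through logarithms.
\item For integer $k$ and $T\ge2k$, every learning rule loses $\Omega(\sqrt k/n+1/\sqrt n)$ with constant probability on some instance of the TOU model of \cite{JTZ22} (Theorem~\ref{thm:lower}). Thus, up to logarithms, $\sqrt k/\varepsilon+1/\varepsilon^2$ sessions are necessary and sufficient for a total loss $\varepsilon\le1$.
\item Independence cannot be weakened to the Markov property, under which the loss can be $\Omega(k/\sqrt n)$.
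\end{itemize}

We write $x_+=\max\{x,0\}$, $\mathbbm 1_A$ for an indicator, and $\mathbf 1$ for the all-ones vector. The notation $\widetilde O$ hides powers of $\log(2nT/\eta)$, where $\eta$ is the failure probability. All proofs are in the Appendix.

\section{Problem Formulation}
We follow the model of \cite{JTZ22} on the horizon $\mathcal T=\{0,\dots,T-1\}$. Energy is measured in units of the charger's capacity per interval.

\subsection{EV charging and consumption model}
\paragraph{DER generation $(r_t)$} The generation $r_t$ has distribution $f_t$ and is observed before the decision in interval $t$.

\paragraph{Remaining demand $(y_t)$} The initial demand is $y_0=k$. Charging $v_t\in[0,\min\{1,y_t\}]$ leaves $y_{t+1}=y_t-v_t$.

\paragraph{Consumption $(\mathbf d_t)$} The vector $\mathbf d_t$ lies in a box $\mathcal D=[\mathbf 0,\bar{\mathbf d}]$. Its utility $U_t$ is known, continuous, and concave. It need not be separable.

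\paragraph{Net consumption $(z_t)$} The meter reads $z_t=v_t+\mathbf 1^\top\mathbf d_t-r_t$.

\subsection{NEM tariff model}
With sell rate $\pi_t^-$ and retail rate $\pi_t^+\ge\pi_t^-$, the payment is $P_t(z)=\max\{\pi_t^-z,\pi_t^+z\}$. The rates may vary with $t$ in any known way. Let
\[
\pi_{\min}=\min_t\pi_t^-,\qquad \pi_{\max}=\max_t\pi_t^+,\qquad \Pi=\pi_{\max}-\pi_{\min},
\]
and assume $\Pi>0$ to avoid a trivial case.

\subsection{Co-optimization from recorded sessions}
The expected surplus of a causal policy $\mu$ is
\[
\mathcal S(\mu)=\EE\Big[\sum_{t\in\mathcal T}\big(U_t(\mathbf d_t)-P_t(z_t)\big)-\gamma y_T\Big].
\]
The controller does not know the $f_t$. It has data $S=(r_t^i:t\in\mathcal T,\ 1\le i\le n)$, consisting of $n$ independent copies of the DER trajectory, independent of the session to be scheduled. For a policy $\mu$ built from $S$, define
\[
\Loss(\mu)=\sup_{\mu'}\mathcal S(\mu')-\mathcal S(\mu).
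\]
Expectations here are over the new session, so the loss is a function of $S$. The supremum includes policies that know the distributions.

\subsection{Model assumptions}
\begin{enumerate}[label=A\arabic*.]
\item \textit{High penalty}: $\gamma>\pi_{\max}$.
\item \textit{Feasible request}: $0<k\le T$.
\item \textit{Independence}: $r_0,\dots,r_{T-1}$ are independent and have finite means.
\end{enumerate}
A1 and independence are assumed in \cite{JTZ22}. If $k>T$, charging at full rate is optimal and nothing needs to be learned.

\section{EV owner decision from data}
We define the policy and bound its loss, and then show that the bound is nearly tight.

\subsection{Empirical procrastination policy}
For a price $\nu$, fix a maximizer $\mathbf d_t(\nu)$ of $U_t(\mathbf d)-\nu\mathbf 1^\top\mathbf d$ on $\mathcal D$, and let $l_t(\nu)=\mathbf 1^\top\mathbf d_t(\nu)$. For $p\in[0,1]$ and $\nu=\pi_{\min}+p\Pi$, the energy available to the EV at price $\nu$ is
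\[
q_t(p;r)=\begin{cases}0,&\nu\le\pi_t^-,\\ \min\{1,(r-l_t(\nu))_+\},&\pi_t^-<\nu\le\pi_t^+,\\ 1,&\nu>\pi_t^+.\end{cases}
\]
It is nondecreasing in $p$. Starting from $\hat h_T(y)=\mathbbm 1_{y\ge0}$, compute offline
\begin{equation}\label{eq:rec}
\begin{aligned}
\hat Q_{t+1}(p)&=\min\{y\ge0:\hat h_{t+1}(y)\ge p\},\\
\hat h_t(y)&=\frac1n\sum_{i=1}^n\int_0^1\mathbbm 1_{\hat Q_{t+1}(p)+q_t(p;r_t^i)\le y}\,dp .
\end{aligned}
\end{equation}
Each $\hat h_t$ is the distribution function of a law on $[0,T-t]$. Put
\[
\hat J_t(y)=\int_{-\infty}^y\hat h_t(x)\,dx,\qquad \hat V_t(y)=-\pi_{\min}y-\Pi\hat J_t(y).
\]
An \emph{empirical procrastination policy} $\hat\mu$ takes, in each interval, any solution of
\begin{equation}\label{eq:policy}
\max\big\{U_t(\mathbf d)-P_t(v+\mathbf 1^\top\mathbf d-r_t)+\hat V_{t+1}(y_t-v):\ \mathbf d\in\mathcal D,\ 0\le v\le1,\ 0\le y_t-v\le T-t-1\big\}.
\end{equation}
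Such a policy always completes the charging. It is optimal for the problem in which each $f_t$ is replaced by its empirical distribution (Proposition~\ref{prop:dp}), and it has no tuning parameter.

\begin{theorem}[Near-optimality with unknown distributions]\label{thm:upper}
There are absolute constants $C_0$ and $C$ with the following property. Assume A1--A3, let $\eta\in(0,1)$, and put $L=\lceil C_0\log(2nT/\eta)\rceil$. If $n\ge2L^{12}$, then with probability at least $1-\eta$ over the data, every empirical procrastination policy satisfies
\[
\Loss(\hat\mu)\le C\,\Pi\left(L^{10}\,\frac{\sqrt k}{n}+\frac{L^5}{\sqrt n}\right).
\]
If \eqref{eq:policy} is solved only to within an additive error $\epsilon_0$ in each interval, the bound increases by at most $2T\epsilon_0$.
\end{theorem}

The proof uses only that the stage costs of charging are independent convex functions with slopes in $[\pi_{\min},\pi_{\max}]$. It therefore also covers random utilities and random rates in that range, provided they are independent across intervals, observed before each decision, and recorded in the data. With linear costs, it covers the online selection of $k$ out of $T$ independent values in $[0,1]$.

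The learned policy keeps the form found in \cite{JTZ22,JTZ25}. We record this known structure for completeness.

\begin{proposition}[Three zones]\label{prop:zones}
Let $p_t^\pm=(\pi_t^\pm-\pi_{\min})/\Pi$, and define the thresholds $\hat\tau_t=\hat Q_{t+1}(p_t^+)$ and $\hat\delta_t=\hat Q_{t+1}(p_t^-)$. Put
\[
v_t^+=\min\{1,(y_t-\hat\tau_t)_+\},\qquad v_t^-=\min\{1,(y_t-\hat\delta_t)_+\},\qquad \Delta_t^\pm=l_t(\pi_t^\pm)+v_t^\pm .
\]
For $0\le y_t\le T-t$, problem \eqref{eq:policy} has a solution with
\[
z_t=\begin{cases}\Delta_t^+-r_t,&r_t<\Delta_t^+,\\ 0,&\Delta_t^+\le r_t\le\Delta_t^-,\\ \Delta_t^--r_t,&r_t>\Delta_t^-.\end{cases}
\]
The action is $(v_t^+,\mathbf d_t(\pi_t^+))$ in the first zone and $(v_t^-,\mathbf d_t(\pi_t^-))$ in the third.
\end{proposition}

\subsection{Number of sessions needed}
A learning rule is any map from the data to a causal, possibly randomized, policy.

\begin{theorem}[Lower bound]\label{thm:lower}
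There is an absolute constant $c_0>0$ with the following property. Let $k,n\ge1$ and $T\ge2k$ be integers. Let the last $k$ intervals be on-peak and the others off-peak, with
\[
(\pi_{\rm off}^-,\pi_{\rm on}^-,\pi_{\rm off}^+,\pi_{\rm on}^+)=(1,2,3,4),\qquad\gamma>4,
\]
and let there be no flexible load. For every learning rule:
\begin{enumerate}[label=(\roman*)]
\item there are independent $r_t\in\{0,1\}$ for which the loss is at least $c_0\Pi(\sqrt k/n+1/\sqrt n)$ with probability at least $1/4$;
\item there is a Markov chain $r_t\in\{0,1\}$ for which the loss is at least $c_0\Pi k/\sqrt n$ with probability at least $1/4$.
\end{enumerate}
\end{theorem}

The two theorems identify a change of regime at $n\approx k$. Between the polylogarithmic level and $k$, the worst-case loss falls like $1/n$. Beyond $k$, it falls like $1/\sqrt n$ and depends on the request and the horizon at most logarithmically. For $\varepsilon\le1$ and fixed $\eta<1/4$, the worst-case number of sessions needed for a loss of $\varepsilon\Pi$ is
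\[
\frac{\sqrt k}{\varepsilon}+\frac1{\varepsilon^2},
\]
up to powers of $\log(2T/\varepsilon)$.

\section{Conclusion}
For independent renewables, the procrastination policy remains nearly optimal when recorded sessions replace the true distributions. Above a polylogarithmic sample size, no learning rule has a better worst-case loss, apart from logarithmic factors.

The result determines the powers of $k$ and $n$ only. The powers of the logarithm are large and have not been optimized, so Theorem~\ref{thm:upper} does not give useful numerical values at household sample sizes. It makes no claim for $n<2L^{12}$, and we report no experiments. The exact logarithmic factor and the case of weakly dependent renewables are not settled here.

\begin{thebibliography}{99}
\bibitem{JTZ22} M. Jeon, L. Tong, and Q. Zhao, ``Co-optimizing consumption and EV charging under net energy metering,'' arXiv:2211.11088, 2022.
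\bibitem{AT} A. S. Alahmed and L. Tong, ``On net energy metering X: Optimal prosumer decisions, social welfare, and cross-subsidies,'' \emph{IEEE Trans. Smart Grid}, 2022.
\bibitem{JTZ23} M. Jeon, L. Tong, and Q. Zhao, ``On the optimality of procrastination policy for EV charging under net energy metering,'' arXiv:2304.04076, 2023.
\bibitem{JTZ26} M. Jeon, L. Tong, and Q. Zhao, ``Threshold pricing for distributed scheduling of flexible demands in energy communities,'' arXiv:2608.27174, 2026.
\bibitem{JTZ25} M. Jeon, L. Tong, and Q. Zhao, ``Joint scheduling of deferrable and nondeferrable demand with colocated stochastic supply,'' arXiv:2507.09794, 2025.
\bibitem{LRS} R. Levi, R. O. Roundy, and D. B. Shmoys, ``Provably near-optimal sampling-based policies for stochastic inventory control models,'' \emph{Math. Oper. Res.}, vol. 32, 2007.
\bibitem{CSL} W. C. Cheung and D. Simchi-Levi, ``Sampling-based approximation schemes for capacitated stochastic inventory control models,'' \emph{Math. Oper. Res.}, vol. 44, pp. 668--692, 2019.
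\bibitem{XMX} Y. Xie, W. Ma, and L. Xin, ``VC theory for inventory policies,'' arXiv:2404.11509.
\bibitem{QSZ} H. Qin, D. Simchi-Levi, and R. Zhu, ``Information limits of multistage inventory control: Learning, valuation, and censoring,'' arXiv:2609.37380, 2026.
\bibitem{HFZZ} Y. Han, X. Fan, J. Zhang, and Z. Zhou, ``Towards optimal inventory control under censored demand: A biased sample-average approximation approach,'' arXiv:2609.39397, 2026.
\bibitem{FJW} Y. Feng, J. Jiang, and Y. Wang, ``Non-stationary online resource allocation: Learning from a single sample,'' arXiv:2602.18114, 2026.
\bibitem{JKMS} B. Jin, T. Kesselheim, W. Ma, and S. Singla, ``Sample complexity of posted pricing for a single item,'' arXiv:2406.00819, 2024.
\bibitem{GHTZ} C. Guo, Z. Huang, Z. G. Tang, and X. Zhang, ``Generalizing complex hypotheses on product distributions: Auctions, prophet inequalities, and Pandora's problem,'' in \emph{Proc. COLT}, 2021.
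\bibitem{DLR} C. Derman, G. J. Lieberman, and S. M. Ross, ``A sequential stochastic assignment problem,'' \emph{Management Sci.}, vol. 18, 1972.
\bibitem{LRS15} T. Liang, A. Rakhlin, and K. Sridharan, ``Learning with square loss: Localization through offset Rademacher complexity,'' in \emph{Proc. COLT}, 2015.
\bibitem{Tsy} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{Fre} D. A. Freedman, ``On tail probabilities for martingales,'' \emph{Ann. Probab.}, vol. 3, 1975.
\bibitem{KB} R. Kaas and J. M. Buhrman, ``Mean, median and mode in binomial distributions,'' \emph{Statistica Neerlandica}, vol. 34, 1980.
\end{thebibliography}

\appendices
\section{Proofs}
The letter $C$ and the symbols $\lesssim,\gtrsim$ refer to absolute constants that do not depend on $C_0$. We take $C_0$ large, so $L$ exceeds any such constant and $L\ge\log(2nT)$. We write $\poly$ for a factor bounded by $(2nT)^C$. The unit mass at $x$ is $\at x$, convolution is $*$, and $\mom(\zeta)=\int x\,\zeta(dx)$.

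We use the following form of Freedman's inequality \cite{Fre}. Let $\xi_i$ be martingale differences with $|\xi_i|\le1/\theta$. With probability at least $1-2e^{-L}$,
\begin{equation}\label{eq:freedman}
\Big|\sum_{i\le j}\xi_i\Big|\le\theta\sum_{i\le j}\EE[\xi_i^2\mid\text{past}]+\frac L\theta\qquad\text{for all }j.
\end{equation}
It follows from $e^x\le1+x+x^2$ for $|x|\le1$ and the maximal inequality for nonnegative supermartingales.

\subsection{Propositions to prove the theorems}

\subsubsection{Reduction to convex charging costs}
Let
\[
G_t(v;r)=\max_{\mathbf d\in\mathcal D}\{U_t(\mathbf d)-P_t(v+\mathbf 1^\top\mathbf d-r)\},\qquad
c_t(v;r)=\frac{G_t(0;r)-G_t(v;r)-\pi_{\min}v}{\Pi}.
\]
The function $G_t$ is concave in $v$, with slopes in $[-\pi_t^+,-\pi_t^-]$. Hence $c_t$ is convex, vanishes at $0$, and has slopes in $[0,1]$. Define
\[
\hat J_t(y;r)=\min_{0\le v\le1}\{c_t(v;r)+\hat J_{t+1}(y-v)\},\qquad
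\Xi_t(y)=\hat J_t(y)-\int\hat J_t(y;r)f_t(dr).
\]
For fixed data and a causal policy $\mu$, define its cost and its accumulated sampling error by
\[
\mathcal K(\mu)=\EE\Big[\sum_tc_t(v_t;r_t)+(y_T)_+\,\Big|\,S\Big],\qquad
\mathcal N(\mu)=\EE\Big[\sum_t\Xi_t(y_t)\,\Big|\,S\Big].
\]

\begin{proposition}\label{prop:dp}
For $v\in[0,1]$ and $y\in\mathbb R$,
\begin{equation}\label{eq:hinge}
c_t(v;r)=\int_0^1(v-q_t(p;r))_+\,dp,\qquad
\hat J_t(y;r)=\int_0^1\big(y-\hat Q_{t+1}(p)-q_t(p;r)\big)_+\,dp .
\end{equation}
Consequently $\hat J_t(y)=\frac1n\sum_i\hat J_t(y;r_t^i)$. Moreover,
\begin{equation}\label{eq:identity}
\mathcal K(\hat\mu)+\mathcal N(\hat\mu)=\hat J_0(k),\qquad
\Loss(\hat\mu)\le\Pi\big(\mathcal K(\hat\mu)-\inf_\mu\mathcal K(\mu)\big).
\end{equation}
\end{proposition}

\begin{proof}
Fix $t,r$, and write $q(p)=q_t(p;r)$ and $Q=\hat Q_{t+1}$. We first check that $q(p)$ maximizes $G_t(v;r)+\nu v$ on $[0,1]$, where $\nu=\pi_{\min}+p\Pi$. For $\nu\le\pi_t^-$ or $\nu>\pi_t^+$, this follows from the slopes of $G_t$. Otherwise $P_t(z)\ge\nu z$, with equality at $z=0$. An unconstrained maximizer is then $r-l_t(\nu)$, and concavity allows us to project it onto $[0,1]$.

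Thus $q(p)$ minimizes $c_t(v;r)-pv$. At every $v\in(0,1)$ where $c_t$ is differentiable, $c_t'(v;r)$ is therefore the Lebesgue measure of $\{p:q(p)<v\}$. Integration gives the first formula.

Since $\hat J_{t+1}(y)=\int_0^1(y-Q(p))_+dp$, subadditivity of $(\cdot)_+$ gives ``$\ge$'' in the second formula. Equality holds if some $v\in[0,1]$ lies between $q(p)$ and $y-Q(p)$ for every $p$. These closed intervals meet pairwise, because $q$ is nondecreasing and $y-Q$ is nonincreasing. Each also meets $[0,1]$. Helly's theorem on the line gives such a $v$. The formula for $\hat J_t(y)$ now follows from \eqref{eq:rec}.

Problem \eqref{eq:policy} minimizes $c_t(v;r_t)+\hat J_{t+1}(y_t-v)$ under the extra constraint $0\le y_t-v\le T-t-1$. For $y_t\in[0,T-t]$ this constraint does not change the minimum. Indeed, $\hat J_{t+1}$ has slope $0$ to the left of that range and slope $1$ to its right, while $c_t$ has slopes in $[0,1]$. So the action of $\hat\mu$ attains $\hat J_t(y_t;r_t)$, whose mean over $r_t$ is $\hat J_t(y_t)-\Xi_t(y_t)$. Summing over $t$ gives the identity in \eqref{eq:identity}.

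Finally, when consumption is optimal given the charging decisions, the realized surplus is
\[
\sum_tG_t(0;r_t)-\pi_{\min}k-\Pi\Big(\sum_tc_t(v_t;r_t)+\frac{\gamma-\pi_{\min}}{\Pi}\,y_T\Big).
\]
The coefficient of $y_T$ in parentheses exceeds $1$ by A1, and $y_T=0$ under $\hat\mu$. This gives the inequality in \eqref{eq:identity}.
\end{proof}

We will bound $\mathcal K+a\mathcal N$ from below, over all policies, for $a=0$ and $a=2$. The two bounds contain the same large random term with opposite signs, and \eqref{eq:identity} cancels it.

To construct the bounds, we write $\hat J_t(y)$ as an average of hinges $(y-X_t)_+$. We then add to each hinge a signed correction that accounts for the sampling error. A corrected hinge yields a valid lower bound as long as its slope stays in $[0,1]$. Proposition~\ref{prop:margin} creates room in the slope, and Proposition~\ref{prop:correction} shows that the correction fits.

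\subsubsection{An auxiliary backward process}
Set $X_T=0$ and perform steps $t=T-1,\dots,0$, using fresh randomness as follows.
\begin{itemize}
\item Draw $p_t$ uniformly from $[\hat h_{t+1}(X_{t+1}-),\hat h_{t+1}(X_{t+1})]$.
\item Draw $I_t$ uniformly from $\{1,\dots,n\}$, and draw $r_t'\sim f_t$.
\item Put $q_t^\circ=q_t(p_t;r_t^{I_t})$, $q_t'=q_t(p_t;r_t')$, and $X_t=X_{t+1}+q_t^\circ$.
\end{itemize}
By induction and \eqref{eq:rec}, conditionally on $S$, the variable $p_t$ is uniform on $[0,1]$, $X_{t+1}=\hat Q_{t+1}(p_t)$ almost surely, and $X_t$ has distribution function $\hat h_t$.

Let $\cF_t$ be generated by $p_t$ and by the data and auxiliary variables with indices greater than $t$. Martingales below run in the order of the steps. Since $\hat h_{t+1}$ does not use the data of interval $t$, the values $q_t(p_t;r_t^i)$, $1\le i\le n$, are i.i.d.\ given $\cF_t$. Let $\phi_t$ be their conditional law, $\sigma_t^2$ its variance, and $\hat\phi_t$ their empirical law. Put $e_t=\mom(\hat\phi_t-\phi_t)$.

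Given $\cF_t$, the variables $q_t^\circ,q_t'$ are independent with law $\phi_t$, and $e_t$ has mean $0$ and variance $\sigma_t^2/n$. By \eqref{eq:hinge},
\begin{equation}\label{eq:particle}
\begin{gathered}
\hat J_t(y)=\EE[(y-X_t)_+\mid S],\qquad c_t(v;r)=\EE[(v-q_t(p_t;r))_+\mid S],\\
\Xi_t(y)=\EE\Big[\int(y-X_{t+1}-q)_+\,(\hat\phi_t-\phi_t)(dq)\,\Big|\,S\Big].
\end{gathered}
\end{equation}

Fix the parameters
\[
\ell=1+L^5\sqrt{k/n},\qquad\beta=L^4/\sqrt n,\qquad j_{\max}=\lfloor n/L^{10}\rfloor,
\]
and the $\cF_t$-measurable quantities
\[
A_t=\sum_{j=t}^{T-1}\sigma_j^2,\qquad s_t=L+\frac{A_t}{(L\ell)^2},\qquad
\kappa_t=\frac1{L^3s_t},\qquad\rho_t=\frac{L}{\sqrt{n\kappa_t}}=L^{5/2}\sqrt{\frac{s_t}n}.
\]
Call step $t$ \emph{active} if $s_t\le n/L^{11}$. Since $n\ge2L^{12}$, step $T-1$ is active. The active steps are thus $T-1,\dots,t_*$ for some $t_*\ge0$. On them,
\begin{equation}\label{eq:params}
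\kappa_t\le L^{-4},\qquad\rho_t\le L^{-3},\qquad A_t\le n\ell^2,\qquad
\sum_{t\ge t_*}\frac{\kappa_t\sigma_t^2}{\ell^2}=\frac1L\sum_{t\ge t_*}\frac{s_t-s_{t+1}}{s_t}\le\frac{\log n}L\le1 .
\end{equation}
Let $\upsilon$ be the uniform law on $[-e^{-L},e^{-L}]$.

\subsubsection{Creating room in the slope}
We construct probability measures $\psi_t$ for $t_*\le t\le T$. The measure $\psi_T$ puts mass $\beta\sqrt L\,e^{-m}$ at each of the points $\pm m\ell$, $m=1,\dots,L$, and the remaining mass at $0$.

Further mass leaves $0$ in \emph{tokens}, one token at a time. Token $j$ consists of $L$ pieces. Piece $m$ has mass $\alpha_je^{-m}$, where $\alpha_j=\beta/\sqrt{L+j}$ for $j\le j_{\max}$ and $\alpha_j=0$ otherwise. The rules are:
\begin{itemize}
\item Token $1$ is launched from $0$ before step $T-1$.
\item In an active step $t$, all moving pieces are displaced by $q_t'-q_t^\circ$.
\item Piece $m$ stops permanently when its distance from $0$ first reaches or exceeds $m\ell$.
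\item When piece $L$ stops, the token is \emph{finished}, and the next token is launched from $0$.
\end{itemize}
Let $\psi_t$ be the mass distribution after step $t$. Let $w_t\le\beta$ be the mass that moves in step $t$, and let $\psi_{t+1}^{\rm r}$ be the resting part of $\psi_{t+1}$, which has mass $1-w_t$.

The total mass with index $m$, including the initial atoms, is at most $2\beta(\sqrt L+\sqrt{j_{\max}})e^{-m}\le4e^{-m}/L$. It stays within distance $m\ell+1$ of $0$. So the mass at $0$ is never exhausted, and
\begin{equation}\label{eq:expmoment}
\int e^{|x|/\ell}\,\psi_t(dx)\le1+4e .
\end{equation}

\begin{proposition}\label{prop:margin}
Let $\Psi_t$ be the distribution function of $\psi_t*\upsilon$. With probability at least $1-\poly\cdot e^{-L}$, the following hold.
\begin{enumerate}[label=(\roman*)]
\item For every active $t$ and $|x|\le(L-1)\ell$,
\[
\min\{\Psi_t(x),1-\Psi_t(x)\}\gtrsim\beta\sqrt{s_t}\,e^{-|x|/\ell}.
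\]
\item If $t_*>0$, then $X_{t_*}\ge k+2L\ell$.
\item The variable $D=\mom(\psi_{t_*})+\sum_{t\ge t_*}w_te_t$ satisfies $|D|\lesssim\beta\ell L$.
\end{enumerate}
\end{proposition}

\begin{proof}
We apply \eqref{eq:freedman} a total of $L+4$ times and work on the intersection of the resulting events.

(i) Let $N_t$ be the number of tokens finished after step $t$. Let $Y_t$ be the sum, over launched tokens, of the squared position of piece $L$. Then
\[
N_t(L\ell)^2\le Y_t\le4(N_t+1)(L\ell)^2 .
\]
If the current token is at $x$ and moves by $\xi=q_t'-q_t^\circ$, then $Y$ increases by $2x\xi+\xi^2$. Here $|x|<L\ell$, $|\xi|\le1$, and $\xi$ has conditional mean $0$ and variance $2\sigma_t^2$. Thus $Y_t-2A_t$ is a martingale over the active steps. Its increments are bounded by $3L\ell$ and have conditional variance at most $18(L\ell)^2\sigma_t^2$. Taking $\theta=1/(18(L\ell)^2)$ gives $|Y_t-2A_t|\le A_t+18L(L\ell)^2$. Therefore
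\begin{equation}\label{eq:count}
s_t/23\le L+N_t\le19s_t .
\end{equation}
In particular, $N_t\le19n/L^{11}\le j_{\max}$.

Let $O_{j,m}$ be the position of piece $m$ of token $j$ after step $t_*$, with $O_{j,m}=0$ if the token is never launched. By optional stopping, $(O_{j,m})_{j\ge1}$ is a martingale difference sequence for the filtration at the successive launch times. Also $|O_{j,m}|\le2m\ell$. Taking $\theta=1/8$ for each $m$ gives
\[
\Big|\sum_{j\le N}\frac{O_{j,m}}{m\ell}\Big|\le\frac N2+8L\qquad\text{for all }N .
\]

Take $N=N_t$. Every summand then has absolute value in $[1,2]$. If $N^-$ of them are negative, then $N-3N^-\le N/2+8L$. Together with $N^-\ge0$, this gives $L+N^-\ge(L+N)/33$. Counting the initial atom at $-m\ell$ and using \eqref{eq:count},
\[
\psi_t\big((-\infty,-m\ell]\big)\ge\beta e^{-m}\frac{L+N^-}{\sqrt{L+N}}\gtrsim\beta\sqrt{s_t}\,e^{-m}.
\]
The same bound holds for $[m\ell,\infty)$. Now choose $m=\lceil|x|/\ell\rceil+1\le L$. Since $m\ell\ge|x|+1$ and $\upsilon$ is supported in $(-1,1)$, claim (i) follows.

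(ii) A law on $[0,1]$ has mean at least its variance. Applying \eqref{eq:freedman} to $q_t^\circ-\mom(\phi_t)$ with $\theta=1/2$ therefore gives $X_t\ge A_t/2-2L$. If $t_*>0$, step $t_*-1$ is inactive, so
\[
A_{t_*}\ge(n/L^{11}-L)(L\ell)^2-1\ge\frac{n\ell^2}{2L^9}-1 .
\]
Since $n\ell^2/L^9\ge\max\{Lk,2L^3\ell\}$ and $L$ is large, (ii) follows.

(iii) We have $\mom(\psi_{t_*})=\sum_j\alpha_j\sum_me^{-m}O_{j,m}$. The terms indexed by $j$ are martingale differences bounded by $2\alpha_j\ell$, and $\sum_j\alpha_j^2\le\beta^2L$. The terms $w_te_t$ are martingale differences bounded by $\beta$. Their total conditional variance is at most $\beta^2A_{t_*}/n\le\beta^2\ell^2$. Apply \eqref{eq:freedman} to both sums with $\theta=1/(2\beta\ell)$.
\end{proof}

\subsubsection{The signed correction}
Fix $a\in\{0,2\}$. Set $\zeta_T=0$, and on active steps define
\begin{equation}\label{eq:zeta}
\zeta_t=(1-\kappa_t)\zeta_{t+1}+\at{-q_t^\circ}*\Big[\kappa_t\,\phi_t*\zeta_{t+1}+(\hat\phi_t-\phi_t)*\big(a\at0-\psi_{t+1}^{\rm r}-(1-\kappa_t)\zeta_{t+1}\big)\Big].
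\end{equation}
Each $\zeta_t$ is a finite signed measure of total mass $0$, supported within distance $L\ell+T+1$ of $0$.

Condition on $S$ and $\cF_t$. Then $q_t^\circ$ has law $\hat\phi_t$ and $q_t'$ has law $\phi_t$. The conditional mean of $\at{q_t^\circ}*\psi_t$ is therefore $\phi_t*\psi_{t+1}+(\hat\phi_t-\phi_t)*\psi^{\rm r}_{t+1}$. That of $\at{q_t^\circ}*\zeta_t$ is $\phi_t*\zeta_{t+1}+(\hat\phi_t-\phi_t)*(a\at0-\psi^{\rm r}_{t+1})$. Adding them gives, on active steps,
\begin{equation}\label{eq:flow}
\EE\big[\at{q_t^\circ}*(\psi_t+\zeta_t)\,\big|\,S,\cF_t\big]=\phi_t*(\psi_{t+1}+\zeta_{t+1})+a(\hat\phi_t-\phi_t).
\end{equation}

Taking first moments in \eqref{eq:zeta} gives $\mom(\zeta_t)=\mom(\zeta_{t+1})+(a-1+w_t)e_t$. Hence
\begin{equation}\label{eq:mean}
\mom(\psi_{t_*}+\zeta_{t_*})=(a-1)E_*+D,\qquad E_*:=\sum_{t\ge t_*}e_t .
\end{equation}
Neither $E_*$ nor $D$ depends on $a$.

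\begin{proposition}\label{prop:correction}
Let $u_t(x)=(\zeta_t*\upsilon)((-\infty,x])$ and
\[
M=\max_{a\in\{0,2\}}\ \max_{t\text{ active}}\ \sup_x\frac{e^{|x|/\ell}\,|u_t(x)|}{L\rho_t}.
\]
Then $(\EE M^{2L})^{1/(2L)}\lesssim1$.
\end{proposition}

\begin{proof}
Fix $a$ and $\lambda=\pm1/\ell+\mathrm i\omega$ with $\omega\in\mathbb R$. Let $Z_t=\int e^{\lambda x}\zeta_t(dx)$. We bound the moments of $Z_t$ and then invert the transform.

\emph{The recursion at one frequency.} Consider an active step and condition on $\cF_t$. Drop the index $t$ from $\kappa,\rho,\sigma,q^\circ,q'$, and write $Z=Z_{t+1}$. Put
\[
\chi=\int e^{\lambda q}\phi_t(dq),\qquad\hat\chi=\int e^{\lambda q}\hat\phi_t(dq),\qquad b=a-\int e^{\lambda x}\psi^{\rm r}_{t+1}(dx).
\]
By \eqref{eq:expmoment}, $|b|\lesssim1$. By \eqref{eq:zeta}, the increment $\Delta=Z_t-Z$ is
\begin{equation}\label{eq:increment}
\Delta=\kappa(\chi e^{-\lambda q^\circ}-1)Z+(\hat\chi-\chi)e^{-\lambda q^\circ}\big(b-(1-\kappa)Z\big).
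\end{equation}

Let $\xi=q'-q^\circ$, which is symmetric and lies in $[-1,1]$. Put
\[
W=e^{\lambda\xi},\qquad d_1=\EE[1-\cos\omega\xi],\qquad d_2=\sigma^2/\ell^2 .
\]
Since $|W-1|\le|e^{\pm\xi/\ell}-1|+|e^{\mathrm i\omega\xi}-1|$, we have $\EE|W-1|^2\lesssim d_1+d_2$. Symmetry gives $\EE W-1=\EE[(W-1)^2/(2W)]$ and $\operatorname{Re}\EE W=\EE[\cosh(\xi/\ell)\cos\omega\xi]$. Therefore
\begin{equation}\label{eq:W}
|\EE W-1|\lesssim d_1+d_2,\qquad\operatorname{Re}\EE W-1\le-d_1+Cd_2 .
\end{equation}
Only sample $I_t$ contributes to the mean of $(\hat\chi-\chi)e^{-\lambda q^\circ}$, and that mean equals $(1-\EE W)/n$. So
\begin{equation}\label{eq:drift}
\EE\Delta=(\EE W-1)\Big(\kappa Z-\frac{b-(1-\kappa)Z}{n}\Big).
\end{equation}

\emph{Moments of the increment.} The variable $\chi e^{-\lambda q^\circ}-1=\EE[W-1\mid q^\circ]$ is bounded and has second moment $\lesssim d_1+d_2$. The same is true of each of the $n$ centered i.i.d.\ terms whose average is $\hat\chi-\chi$. For such terms $\xi_i$ and $j\ge2$, symmetrization, Khintchine's inequality, and Jensen's inequality give $\EE|\sum_i\xi_i|^j\le(C\sqrt{jn})^j\,\EE|\xi_1|^j$. Hence
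\[
\EE|\hat\chi-\chi|^j\le(C\sqrt{j/n})^j(d_1+d_2).
\]

Put $R^2=\rho^2+|Z|^2$ and $g=|\Delta|/R$. Since $\rho\le1$, \eqref{eq:increment} gives
\[
g\le\kappa|\chi e^{-\lambda q^\circ}-1|+C|\hat\chi-\chi|/\rho .
\]
We have $1/(\rho\sqrt n)=\sqrt\kappa/L$ and $\kappa\le\sqrt\kappa/L$. It follows that $\EE(2Lg)^j\le(C\sqrt j)^j\kappa(d_1+d_2)$ for all $j\ge2$. Dividing by $j!$ and summing,
\begin{equation}\label{eq:remainder}
\EE\big[e^{2Lg}-1-2Lg\big]\lesssim\kappa(d_1+d_2).
\end{equation}

\emph{A Lyapunov function.} We have $(\rho^2+|Z_t|^2)/R^2=1+2\operatorname{Re}(\bar Z\Delta)/R^2+g^2$, and the last two terms together have absolute value at most $2g+g^2$. The binomial theorem gives
\[
\Big(\frac{\rho^2+|Z_t|^2}{R^2}\Big)^L\le1+\frac{2L\operatorname{Re}(\bar Z\Delta)}{R^2}+\big[(1+g)^{2L}-1-2Lg\big].
\]
Take expectations and use \eqref{eq:W}--\eqref{eq:remainder}. The term with $1/n$ in \eqref{eq:drift} contributes at most $CL(d_1+d_2)/(n\rho^2)=C\kappa(d_1+d_2)/L$. We obtain
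\begin{equation}\label{eq:lyap}
\EE\Big(\frac{\rho^2+|Z_t|^2}{R^2}\Big)^L\le1+CL\kappa d_2+\kappa d_1\Big(C-2L\frac{|Z|^2}{R^2}\Big).
\end{equation}

Let $\Phi_T=1$. Let $\Phi_t=(1+|Z_t|^2/\rho_t^2)^L$ on active steps and $\Phi_t=\Phi_{t+1}$ otherwise. Since $\rho_t\ge\rho_{t+1}$, we have $(R/\rho)^{2L}\le\Phi_{t+1}$. If $|Z|\ge\rho$, the last term of \eqref{eq:lyap} is nonpositive because $L$ is large. If $|Z|<\rho$, that term is at most $1$ and $(R/\rho)^{2L}\le2^L$. In both cases,
\[
\EE[\Phi_t\mid\cF_t]\le\exp(CL\kappa_t\sigma_t^2/\ell^2)\,\Phi_{t+1}+2^L .
\]
Divide by the product of the exponential factors of the active steps up to and including step $t$. This product is $\cF_t$-measurable and lies in $[1,e^{CL}]$ by \eqref{eq:params}. Iterating gives $\EE\Phi_t\le e^{CL}(1+T2^L)$. Since $T\le e^L$,
\begin{equation}\label{eq:Zmoment}
\big\|\mathbbm 1_{t\text{ active}}\,Z_t/\rho_t\big\|_{2L}\lesssim1\qquad\text{uniformly in }t\text{ and }\omega .
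\end{equation}

\emph{Inversion.} The function $u_t$ is continuous and compactly supported, and
\[
\int e^{\lambda x}u_t(x)\,dx=-\frac{Z_t}{\lambda}\int e^{\lambda x}\upsilon(dx),\qquad
\Big|\int e^{\lambda x}\upsilon(dx)\Big|\lesssim\min\{1,e^L/|\lambda|\}.
\]
Fourier inversion gives
\[
\sup_xe^{\pm x/\ell}|u_t(x)|\lesssim\int_{\mathbb R}|Z_t|\,\frac{\min\{1,e^L/|\lambda|\}}{|\lambda|}\,d\omega .
\]
Because $|\lambda|\ge\max\{1/\ell,|\omega|\}$, the weight multiplying $|Z_t|$ has integral $\lesssim1+\log(\ell e^L)\lesssim L$. Minkowski's inequality and \eqref{eq:Zmoment} give the required moment bound for each $t$, each $a$, and each sign. The maximum over these $4T$ choices costs a factor $(4T)^{1/(2L)}\lesssim1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
\begin{proof}
By Proposition~\ref{prop:correction} and Markov's inequality, there is an absolute constant $C_1$ with $\Pr(M>C_1)\le e^{-2L}$. Let $\cG$ be the event that $M\le C_1$ and the conclusions of Proposition~\ref{prop:margin} hold. Put
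\[
\vartheta=e^{-L}+(1+M)\mathbbm 1_{\cG^c}.
\]
By the Cauchy--Schwarz inequality, $\EE\vartheta\le\poly\cdot e^{-L/2}$.

Fix $a\in\{0,2\}$. Let $H=(\cdot)_+*\upsilon$, so that $|H(x)-x_+|\le e^{-L}$. Define
\[
F_t=\begin{cases}H*(\psi_t+\zeta_t),&t\ge t_*,\\ 0,&t<t_*,\end{cases}\qquad\quad
\bar F_t(y)=\EE[F_t(y-X_t)\mid S].
\]

\emph{Step 1: slopes.} For $t\ge t_*$ we have $F_t'=\Psi_t+u_t$. We claim that
\begin{equation}\label{eq:slope}
-C\vartheta\le F_t'(x)\le1+C\vartheta\qquad\text{for all }x .
\end{equation}
This is clear for $t=T$, since $u_T=0$. Off $\cG$ it follows from $|u_t|\le M$. On $\cG$,
\[
|u_t(x)|\le C_1L\rho_te^{-|x|/\ell}=C_1L^{-1/2}\,\beta\sqrt{s_t}\,e^{-|x|/\ell}.
\]
For $|x|\le(L-1)\ell$ and large $L$, Proposition~\ref{prop:margin}(i) now gives $F_t'(x)\in[0,1]$. For other $x$, we have $|u_t(x)|\lesssim e^{-L}$ because $L\rho_t\le1$. This proves \eqref{eq:slope}.

The measure $\psi_{t_*}+\zeta_{t_*}$ has mass $1$ and is supported in $[-\poly,\poly]$. Thus $F_{t_*}(x)$ equals $0$ to the left of such an interval and $x-\mom(\psi_{t_*}+\zeta_{t_*})$ to its right. Integrate \eqref{eq:slope} from the left if $x\le0$ and from the right if $x>0$. With \eqref{eq:mean}, this gives
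\begin{equation}\label{eq:asymptote}
F_{t_*}(x)\ge\big(x-(a-1)E_*-D\big)\mathbbm 1_{x>0}-\poly\cdot\vartheta .
\end{equation}

We also have
\begin{equation}\label{eq:retire}
|F_{t_*}(x)|\le\poly\cdot\vartheta\qquad\text{if }t_*>0\text{ and }x\le k-X_{t_*}.
\end{equation}
On $\cG$, such an $x$ is at most $-2L\ell$ by Proposition~\ref{prop:margin}(ii). There $\Psi_{t_*}$ vanishes, so $|F_{t_*}(x)|\le\int_{-\infty}^x|u_{t_*}|\le C_1\ell e^{-2L}$. Off $\cG$, use $x\le k$, the support bound, and $|F_{t_*}'|\le1+M$.

\emph{Step 2: a Bellman inequality.} Fix the data, a state $y\le k$, and a measurable decision rule $v(r)\in[0,1]$. Put $x=y-X_{t+1}$ and $\xi_t=\int(x-q)_+(\hat\phi_t-\phi_t)(dq)$. We claim that
\begin{equation}\label{eq:onestep}
\int\big[(v(r)-q_t(p_t;r))_++F_{t+1}(x-v(r))\big]f_t(dr)+a\xi_t\ \ge\ \EE[F_t(y-X_t)\mid S,\cF_t]-\poly\cdot\vartheta .
\end{equation}

Suppose that step $t$ is active. For $v,q\in[0,1]$, \eqref{eq:slope} implies
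\[
(v-q)_++F_{t+1}(x-v)\ge F_{t+1}(x-q)-C\vartheta ,
\]
by the upper bound on the slope if $v\ge q$ and by the lower bound if $v<q$. The left side of \eqref{eq:onestep} is therefore at least
\[
(\phi_t*F_{t+1})(x)+a\big((\hat\phi_t-\phi_t)*H\big)(x)-C\vartheta .
\]
By \eqref{eq:flow}, the first two terms sum to $\EE[F_t(x-q_t^\circ)\mid S,\cF_t]$. Since $x-q_t^\circ=y-X_t$, the claim holds.

Suppose that step $t$ is inactive, so that $F_t=0$. The term $(v-q)_+$ is nonnegative. The term $F_{t+1}(x-v(r))$ is zero or is covered by \eqref{eq:retire}. On $\cG$ we have $x\le k-X_{t_*}<0$, so $\xi_t=0$. Off $\cG$ we have $|\xi_t|\le1\le\vartheta$. This proves \eqref{eq:onestep}.

Taking expectations given $S$ and using \eqref{eq:particle},
\begin{equation}\label{eq:sub}
\int\big[c_t(v(r);r)+\bar F_{t+1}(y-v(r))\big]f_t(dr)+a\,\Xi_t(y)\ge\bar F_t(y)-\poly\cdot\EE[\vartheta\mid S].
\end{equation}
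The error term does not depend on $y$ or on the decision rule.

\emph{Step 3: the two ends of the horizon.} At $t=T$,
\[
\bar F_T(y)\le y_++e^{-L}+\int|x|\,\psi_T(dx)\le y_++C\beta\ell L .
\]
At $t=0$,
\[
F_0(k-X_0)\ge(k-X_0)_+-(a-1)E_*\mathbbm 1_{X_0<k}-C\beta\ell L-\poly\cdot\vartheta .
\]
To check the second inequality, note that $|D|$ and $|E_*|$ are always at most $\poly$. If $t_*=0$, use \eqref{eq:asymptote} and, on $\cG$, Proposition~\ref{prop:margin}(iii). If $t_*>0$, the left side is zero. The first two terms on the right then vanish on $\cG$ and are at most $\poly$ off $\cG$.

Let $\mu$ be any causal policy, possibly depending on $S$. Its states satisfy $y_t\le k$, and $r_t$ is independent of $S$ and of the past of the session. We may therefore sum \eqref{eq:sub} along the trajectory of $\mu$. With $\Theta=-\EE[E_*\mathbbm 1_{X_0<k}\mid S]$, we get
\begin{equation}\label{eq:certificate}
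\mathcal K(\mu)+a\,\mathcal N(\mu)\ge\hat J_0(k)+(a-1)\Theta-\mathcal R,\qquad
\mathcal R=C\beta\ell L+\poly\cdot\EE[\vartheta\mid S].
\end{equation}
The variable $\Theta$ is the same for $a=0$ and $a=2$.

\emph{Step 4: cancellation.} Apply \eqref{eq:certificate} to $\hat\mu$ with $a=2$. By \eqref{eq:identity},
\[
\mathcal K(\hat\mu)=2\hat J_0(k)-\big(\mathcal K(\hat\mu)+2\mathcal N(\hat\mu)\big)\le\hat J_0(k)-\Theta+\mathcal R .
\]
With $a=0$, \eqref{eq:certificate} gives $\inf_\mu\mathcal K(\mu)\ge\hat J_0(k)-\Theta-\mathcal R$. Hence $\Loss(\hat\mu)\le2\Pi\mathcal R$.

By Markov's inequality, $\EE[\vartheta\mid S]\le\poly\cdot e^{-L/2}/\eta$ with probability at least $1-\eta$. For large $C_0$, the second term of $\mathcal R$ is then at most $1/n$. Since
\[
\beta\ell L=\frac{L^5}{\sqrt n}+L^{10}\frac{\sqrt k}{n},
\]
the stated bound follows.

Finally, suppose that \eqref{eq:policy} is solved to within $\epsilon_0$. Include in $\mathcal K(\hat\mu)$ the surplus lost to suboptimal consumption, divided by $\Pi$. This only increases $\mathcal K(\hat\mu)$, so \eqref{eq:certificate} still holds. The identity in \eqref{eq:identity} becomes $\mathcal K(\hat\mu)+\mathcal N(\hat\mu)\le\hat J_0(k)+T\epsilon_0/\Pi$. Step 4 then adds $2T\epsilon_0$ to the loss.
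\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
\begin{proof}
Let $r_t=0$ off-peak, and let $B\le k$ be the total on-peak generation. Measure costs relative to selling all generation. Suppose that demand $y\in[0,k]$ remains when the on-peak period starts. At most $B$ units can then be served at the opportunity cost $2$, and every other unit costs at least $4$. The total cost is therefore at least
\[
3(k-y)+2y+2(y-B)_+=3k-B+|y-B| .
\]

A causal rule attains this value on every path: use all available DER, and buy only what is needed to keep completion feasible. Indeed, after a first purchase this rule charges at full rate until the deadline. So on any path with a purchase, all $B$ units of DER are used.

Off-peak observations carry no information about $B$. Hence the loss of a policy is at least the mean, over its choice of $y$, of
\[
g(y)=\EE|y-B|-\min_{y'}\EE|y'-B| .
\]

In each construction below, generation is driven by independent Bernoulli variables with mean $\frac12\pm\xi$. The data contain $N$ of these variables, and we take $\xi=1/(8\sqrt N)$. The two laws of the data have relative entropy at most $16N\xi^2=1/4$. By Pinsker's inequality, their total variation distance is less than $1/2$.

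Let $\bar B$ be the largest possible value of $B$. Changing the sign replaces the law of $B$ by that of $\bar B-B$. The corresponding functions $g_+$ and $g_-$ thus have a convex sum that is symmetric about $\bar B/2$, so
\[
g_+(y)+g_-(y)\ge2g_+(\bar B/2)\qquad\text{for all }y .
\]
For every data set, the loss is then at least $g_+(\bar B/2)$ under one of the two laws. By the total variation bound, under one of the laws the loss is at least $g_+(\bar B/2)$ with probability at least $1/4$. We evaluate this quantity in three cases.

\emph{(a) One random interval.} Let one on-peak interval have Bernoulli generation and the others none. Then $\bar B=1$, $N=n$, and $g_+(1/2)=\xi=1/(8\sqrt n)$.

\emph{(b) $k$ independent intervals.} Here $\bar B=k$ and $N=nk$. Put $x=k\xi=\sqrt{k/n}/8$, and suppose that $x\ge4$. Under the plus sign, $B$ is binomial with mean $k/2+x$. It has an integer median $m$ within $1$ of its mean \cite{KB}. Every integer $j\in[k/2,m]$ lies within $\sqrt k$ of the mean, and the success probability lies in $[1/2,5/8]$. Stirling's formula therefore gives $\Pr(B=j)\gtrsim1/\sqrt k$.

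For $y\in[k/2,k/2+x/4]$, the interval $(y,m)$ contains at least $3x/4-2\ge x/4$ integers. Since $\Pr(B<m)\le1/2$, for almost every such $y$,
\[
-g_+'(y)=1-2\Pr(B\le y)\gtrsim x/\sqrt k .
\]
Integrating and using $g_+\ge0$ gives $g_+(k/2)\gtrsim x^2/\sqrt k\gtrsim\sqrt k/n$.

If $x<4$, then $\sqrt k/n<32/\sqrt n$, and (a) proves part (i). If $x\ge4$, then $\sqrt k/n\ge1/\sqrt n$, and (b) proves it.

\emph{(c) Dependent intervals.} Let all $k$ on-peak intervals share one Bernoulli variable. This process is a Markov chain. Now $\bar B=k$, $N=n$, and $g_+(k/2)=k\xi=k/(8\sqrt n)$, which proves part (ii).
\end{proof}

\subsection{Proof of Proposition \ref{prop:zones}}
\begin{proof}
For a price $\nu$, let $\mathcal A(\nu)$ be the set of maximizers of
\[
U_t(\mathbf d)-\nu(v+\mathbf 1^\top\mathbf d)+\hat V_{t+1}(y_t-v)
\]
over the feasible set of \eqref{eq:policy}. For $\nu\in[\pi_t^-,\pi_t^+]$ we have $P_t(z)\ge\nu z$. So an action in $\mathcal A(\nu)$ solves \eqref{eq:policy} whenever its net consumption satisfies $P_t(z)=\nu z$.

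The maximization separates in $\mathbf d$ and $v$. With $p=(\nu-\pi_{\min})/\Pi$, the charging part minimizes the convex function $\hat J_{t+1}(y')-py'$ at $y'=y_t-v$. An unconstrained minimizer is $\hat Q_{t+1}(p)\in[0,T-t-1]$. Hence $(v_t^\pm,\mathbf d_t(\pi_t^\pm))\in\mathcal A(\pi_t^\pm)$, which settles the first and third zones.

The total loads $v+\mathbf 1^\top\mathbf d$ of the actions in $\mathcal A(\nu)$ form the negative of the subdifferential of the optimal value, which is a finite convex function of $\nu$. As $\nu$ ranges over $[\pi_t^-,\pi_t^+]$, these loads therefore cover $[\Delta_t^+,\Delta_t^-]$. For $r_t$ in this interval, some such action has $z_t=0$ and is optimal.
\end{proof}

\end{document}
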